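# Limits of Semidefinite Relaxation for Nonconvex Sorted ℓ₁ Minimization with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex sorted $\ell_1$ penalty gives the weights $\lambda_1\le\dots\le\lambda_n$ to the components of a vector in decreasing order of magnitude. Its standard algorithms are local, and we ask how far semidefinite programming can certify global optimality. Let the measurement matrix be $m\times n$ Gaussian with $m/n\to\delta\in(0,1)$, let the signal and the noise have norm $O(\sqrt n)$, and let the weights lie in $[0,1]$. Replacing every weight by $\lambda_1$ gives a trivial convex lower bound. For the denoising problem with fidelity parameter at most $n^{0.01}$, consider any semidefinite relaxation of size at most $\exp(n^{0.01})$ whose constraints do not depend on the data. We prove that, with high probability, it certifies no more than the convex bound with weight $\lambda_{\lceil n^{0.9}\rceil}$, plus $O(n^{0.99})$. The same holds for the sum-of-squares hierarchy up to degree $n^{0.005}$, applied to the permutation-matrix formulation of the noise-free problem. For two-level weights matched to the sparsity, and i.i.d. nonzero entries of finite variance, the Donoho–Tanner curve is the exact threshold at which this hierarchy stops certifying the signal. No complexity assumption is used.

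**Keywords:** Nonconvex Sorted $\ell_1$, Global Optimality, Semidefinite Relaxation, Sum of Squares, Phase Transition.

## 1 Introduction

In sparse approximation, a vector $x\in\mathbb R^n$ with few nonzero components is to be found from
$$b=Ax+\xi,$$
where $A\in\mathbb R^{m\times n}$, $m<n$, and $\xi$ is noise. The convex approaches are basis pursuit and the Lasso, whose optimal values we denote by
$$\mathrm{BP}=\min_{Au=b}\|u\|_1,\qquad \mathrm{Las}(\omega)=\min_u\ \omega\|u\|_1+\alpha\|Au-b\|^2 .$$
For Gaussian $A$ and $\xi=0$, basis pursuit succeeds up to the Donoho–Tanner curve and fails beyond it [10, 1].

To recover signals from fewer measurements, Huang, Shi and Yan [16] introduced the nonconvex sorted $\ell_1$ penalty
$$R_\lambda(u)=\sum_{i=1}^n\lambda_i|u|_{[i]},\qquad 0\le\lambda_1\le\dots\le\lambda_n,$$
where $|u|_{[1]}\ge\dots\ge|u|_{[n]}$ are the sorted magnitudes. They studied the problems
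$$\min_u\ R_\lambda(u)+\alpha\|Au-b\|^2,\tag{1.1}$$
$$\min_u\ R_\lambda(u)\quad\text{subject to } Au=b,\tag{1.2}$$
and their convergence results concern local minimizers.

To know that a computed point is a global minimizer, one needs a lower bound on the optimal value. Since $R_\lambda\ge\lambda_1\|\cdot\|_1$, the bounds $\mathrm{Las}(\lambda_1)$ and $\lambda_1\mathrm{BP}$ are always available, but they discard the nonconvexity. Problem (1.2) is a polynomial program in $u$ and a permutation matrix, so semidefinite relaxations are the natural way to do better. An exact relaxation would combine the recovery performance of the nonconvex penalty with the guarantees of convex programming.

This paper shows that such relaxations gain almost nothing for Gaussian measurements, unless the weights already rise within the first $n^{0.9}$ ranks. Under the standing assumptions of Section 1.1, the contributions are the following.

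- For (1.1) with $\alpha\le n^{0.01}$, a semidefinite relaxation of size at most $\exp(n^{0.01})$ with data-independent constraints certifies at most $\mathrm{Las}(\lambda_s)+O(n^{0.99})$ with high probability, where $s=\lceil n^{0.9}\rceil$ (Theorem 2). The theorem also covers the $\ell_p$ penalties, $0\le p<1$.
- For the formulation (6.1) of (1.2), the sum-of-squares hierarchy up to degree $n^{0.005}$ certifies at most $\lambda_s\mathrm{BP}+O(n^{0.99})$ with high probability (Theorem 3).
- For two-level weights matched to the sparsity, and i.i.d. nonzero entries of finite variance, this hierarchy certifies the signal below the Donoho–Tanner curve and misses its value by $\Omega(n)$ above it. If the lower weight is small enough, the signal is nevertheless the unique global minimizer (Theorem 4).
- The main tool turns a bound for low-degree polynomials into a bound for semidefinite programs. It applies to objectives that are quadratic in Gaussian data, at the cost of a small added noise (Theorem 1).

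### 1.1 Notation

Throughout, $m/n\to\delta\in(0,1)$ and $n$ is large. The entries of $A$ are independent $N(0,1/m)$. The vectors $x,\xi$ are fixed, with $\|x\|,\|\xi\|\le C_0\sqrt n$, and $\lambda_n\le1$. We set
$$\nu=n^{1/100},\qquad s=\lceil n^{9/10}\rceil,\qquad \mathrm{tail}_k(u)=\sum_{i>k}|u|_{[i]} .$$
Constants $c,C>0$ may depend on fixed parameters such as $\delta$ and $C_0$, but not on $n$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $A^+$ is the pseudoinverse, and $\langle Z,B\rangle=\operatorname{tr}Z^TB$.

The standard Gaussian measure is $\gamma$, and $L^q$ norms refer to it. The Ornstein–Uhlenbeck semigroup is
$$T_tf(G)=\mathbb E f\big(e^{-t}G+\sqrt{1-e^{-2t}}\,G'\big),\qquad G'\sim\gamma .$$
It contracts every $L^q$ and multiplies Hermite polynomials of degree $j$ by $e^{-tj}$. It acts entrywise on matrices and preserves positive semidefiniteness.

### 1.2 Organization

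Section 2 reviews related work. Section 3 defines the relaxations, and Section 4 proves the general tool. Section 5 treats the denoising problem, and Section 6 treats the noise-free problem and its phase transition. Section 7 concludes.

## 2 Previous Works

Weights chosen by rank appear in iterative support detection [23] and in the trimmed lasso [6, 2]. Khajehnejad et al. [17] proved that one round of two-level reweighting passes the Donoho–Tanner curve when the nonzero entries are Gaussian. Bertsimas, Copenhaver and Mazumder [6] certify optimality for the trimmed lasso by mixed-integer programming and also study its convex envelope. Celentano and Montanari [8] proved lower bounds for estimation with convex penalties. These do not cover relaxations in which the data act on lifted variables such as $uu^T$.

A second line of work argues that certification is hard by planting a good solution that low-degree polynomials cannot detect. Bandeira, Kunisky and Wein [3] did this with the negatively spiked Wishart model, and Ding et al. [9] applied the method to the restricted isometry property. Their conclusions about algorithms rest on a conjecture. We use their planting and their moment formula, with a different distribution for the planted vector.

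Unconditional sum-of-squares lower bounds are known for other random problems, including the Sherrington–Kirkpatrick model [13] and sparse PCA [22]. Their proofs analyze explicit moment matrices. Hopkins et al. [15] averaged dual certificates over noise to reduce sum-of-squares algorithms to spectral tests on low-degree matrix polynomials, and raised the question of whether scalar polynomials suffice.

Lee, Raghavendra and Steurer [20] bounded general semidefinite programs for constraint satisfaction, using entropy to approximate a semidefinite factor by a low-degree square. Kothari, Meka and Raghavendra [18] decomposed nonnegative factors iteratively to bound linear programs. Section 4 builds on the ideas of [15, 20, 18]. Its additional ingredient is Lemma 3, which makes the degree polylogarithmic in the inverse error. We do not know of an earlier statement of that lemma.

## 3 Semidefinite Relaxations

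For a penalty $R\ge0$, write $E(u)=R(u)+\alpha\|Au-b\|^2$.

**Definition.** A *lift of size $r$* is a map $B$ from the ball $\mathcal U=\{u:\|u\|\le n\}$ to the positive semidefinite $r\times r$ matrices, chosen before $A$ is drawn. It *certifies* a number $y$ for $(A,b)$ if there is a matrix $Z\succeq0$ such that
$$E(u)-y=\langle Z,B(u)\rangle\qquad\text{for all }u\in\mathcal U.\tag{3.1}$$

The lift may depend on $R$, $\alpha$ and even $x$. The matrix $Z$ may depend on the data in any way. Requiring (3.1) only on $\mathcal U$ makes certification easier. The definition covers the following constructions.

- Suppose a semidefinite program has data-independent constraints, each $u$ has a feasible matrix $B(u)$, and the objective at $B(u)$ equals $E(u)$. Then every dual feasible point gives an identity (3.1).
- Diagonal matrices $B(u)$ give linear programming relaxations.
- The sum-of-squares (Lasserre) hierarchy [19] of degree $d$ gives a lift of size $n^{O(d)}$. Polynomially many auxiliary variables and data-independent constraints are allowed, for instance signs and permutation matrices.

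**Lemma 1.** *For $R=R_\lambda$, a lift of size $3n+2$ certifies $\mathrm{Las}(\lambda_1)$ for all data.*

*Proof.* Let $u^*$ solve the Lasso with weight $\lambda_1$, and let $g=2\alpha A^T(b-Au^*)$. Then $\|g\|_\infty\le\lambda_1$ and $g^Tu^*=\lambda_1\|u^*\|_1$. Hence
$$E(u)-\mathrm{Las}(\lambda_1)=\big(R_\lambda(u)-\lambda_1\|u\|_1\big)+\sum_i(\lambda_1|u_i|-g_iu_i)+\alpha\|A(u-u^*)\|^2 .$$
Use the diagonal blocks $R_\lambda(u)-\lambda_1\|u\|_1$, $|u_i|\pm u_i$, and $(1,u)(1,u)^T$. ∎

The next lemma collects standard properties of Gaussian matrices.

**Lemma 2.** *Fix $\rho<1$, an integer $0\le k\le\rho m$, and a vector $\tilde x$. With probability at least $1-e^{-cn}$:*

*(a) $A$ has full row rank, and $\|A\|,\|A^+\|\le C_1$ for a constant $C_1$;*

*(b) every $u$ with $Au=A\tilde x$ satisfies $\sqrt n\,\|u-\tilde x\|\le C\,\mathrm{tail}_k(u)$;*

*(c) for all $\omega\ge0$ and $\alpha>0$, we have $\mathrm{Las}(\omega)\le C\omega n$, and some Lasso minimizer has norm at most $C\sqrt n$.*

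*Proof.* Part (a) is the usual bound on the extreme singular values.

For (b), let $j=\lfloor(1+\rho)m/2\rfloor$. On a fixed subspace of dimension at most $j+1$, the least singular value of $A$ is below $c$ with probability at most $(ecm/(m-j))^{m-j}$ [14, Proposition A.3]. For small $c$ this is at most $4^{-n}$. Take a union bound over the subspaces spanned by $\tilde x$ and $j$ coordinate vectors. If $I$ indexes the $j$ largest magnitudes of $u$, then
$$c\|u_I-\tilde x\|\le\|Au_{I^c}\|\le C_1\|u_{I^c}\|,\qquad \|u_{I^c}\|\le \mathrm{tail}_k(u)/\sqrt{j-k}.$$
This proves (b).

For (c), the vector $A^+b$ has zero residual and norm at most $C\sqrt n$. This bounds $\mathrm{Las}(\omega)$ and settles the case $\omega=0$. For $\omega>0$, comparing a minimizer $u^*$ with $A^+b$ and with $0$ gives $\|u^*\|_1\le Cn$ and $\|Au^*\|\le2\|b\|$. Now apply (b), with $\tilde x=0$ and $k=0$, to $u^*-A^+Au^*$. ∎

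## 4 From Low-Degree Polynomials to Semidefinite Programs

The certificate $Z$ in (3.1) can be an arbitrary function of the data. We show that, after a little noise is added, it is very close to a low-degree polynomial that is positive semidefinite everywhere. In this section $\gamma$ lives on $\mathbb R^N$, and no bound depends on $N$.

**Lemma 3.** *Let $Z$ be a measurable $r\times r$ matrix function with $0\preceq Z\preceq I$. Let $L\ge1$ be an integer, $\tau>0$, and $t=\tau/(4L^2)$. Then*
$$T_\tau Z=\sum_{j=1}^{J}T_{\tau_j}\big[(T_t\psi_j)^2\big]+W,$$
*where $J\le2L$, $\tau_j\ge0$, $0\preceq\psi_j\preceq I$, $0\preceq W\preceq I$, and $\mathbb E\operatorname{tr}W\le re^{-L}$.*

*Proof.* Part 1: an entropy inequality. For a bounded function $F\succeq0$, let $\Phi(F)=\mathbb E\operatorname{tr}F\log F$. We claim that
$$\mathbb E\operatorname{tr}\big[T_tF-(T_t\sqrt F)^2\big]\le\Phi(F)-\Phi(T_tF).\tag{4.1}$$
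By adding $\varepsilon I$ and letting $\varepsilon\to0$, we may assume that $F$ is uniformly positive definite.

Positive numbers satisfy $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$. Apply this to each pair of eigenvalues of two positive definite matrices $U,V$. Sum with the squared inner products of the eigenvectors as weights. The result is
$$\operatorname{tr}[U\log U-U\log V-U+V]\ge\|\sqrt U-\sqrt V\|_F^2 .$$

Let $G,G'$ be standard Gaussian vectors with correlation $e^{-t}$. Take $U=F(G)$ and $V=T_tF(G')=\mathbb E[U\mid G']$. The left side has expectation $\Phi(F)-\Phi(T_tF)$. Since $\sqrt V$ is a function of $G'$, the right side has expectation at least
$$\mathbb E\big\|\sqrt U-\mathbb E[\sqrt U\mid G']\big\|_F^2=\mathbb E\operatorname{tr}F-\mathbb E\operatorname{tr}(T_t\sqrt F)^2 .$$
This proves (4.1).

Part 2: removing one square. Suppose $0\preceq F\preceq I$ and $\mu=\mathbb E\operatorname{tr}F>re^{-L}$. By Jensen's inequality, for every $i\ge0$,
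$$-L\mu\le\mu\log(\mu/r)\le\Phi(T_{it}F)\le0 .$$
So some integer $0\le i<2L$ has $\Phi(T_{it}F)-\Phi(T_{(i+1)t}F)\le\mu/2$. Put $\psi=\sqrt{T_{it}F}$ and $F'=T_t(\psi^2)-(T_t\psi)^2$. This is a conditional variance, so $0\preceq F'\preceq I$. By (4.1),
$$T_{(i+1)t}F=(T_t\psi)^2+F',\qquad\mathbb E\operatorname{tr}F'\le\mu/2 .$$

Part 3: iteration. Start with $F=Z$ and repeat Part 2 on the remainder, smoothing the whole identity each time. After at most $2L$ rounds the remainder has expected trace at most $re^{-L}$. The total time used is at most $4L^2t=\tau$. Apply the semigroup for the remaining time. ∎

We next approximate $T_t\psi_j$ by polynomials in $L^8$. For complex $z$, let $M_z$ multiply Hermite polynomials of degree $j$ by $z^j$. The complex hypercontractivity theorem [24, 11] says that, for $1<q<\infty$ and in any dimension, $M_z$ is a contraction on $L^q(\gamma)$ whenever
$$\Big|\arg\frac{1+z}{1-z}\Big|\le\arccos\Big|1-\frac2q\Big| .$$
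For $q=8$ this angle exceeds $\pi/6$. The following lemma is the dual form of the tail-space argument in [21, 12].

**Lemma 4.** *For a real function $\psi\in L^8$, the $L^8$ distance from $T_t\psi$ to the polynomials of degree at most $D$ is at most $\exp(-D\tanh^3(t/2))\,\|\psi\|_{L^8}$.*

*Proof.* By density we may assume that $\psi$ is a polynomial. By duality, it suffices to bound $\mathbb E[g\,T_t\psi]$ for functions $g$ with $\|g\|_{L^{8/7}}\le1$ that are orthogonal to all polynomials of degree at most $D$.

The polynomial $\varphi(z)=\mathbb E[g\,M_z\psi]$ vanishes to order more than $D$ at $0$. It is bounded by $\|\psi\|_{L^8}$ on the region $|\arg\frac{1+z}{1-z}|<\pi/6$. The map
$$z\mapsto\frac{(1+z)^3-(1-z)^3}{(1+z)^3+(1-z)^3}$$
sends this region conformally onto the unit disc and fixes $0$. It sends $e^{-t}$ to $(1-a)/(1+a)\le e^{-a}$, where $a=\tanh^3(t/2)$. Schwarz's lemma gives $|\varphi(e^{-t})|\le e^{-aD}\|\psi\|_{L^8}$. ∎

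**Theorem 1.** *Let $V$ be a finite set. For $w\in V$, let $f_w$ be a polynomial of degree at most $2$ on $\mathbb R^N$ with $\|f_w\|_{L^8}\le M$, and let $B_w\succeq0$ be an $r\times r$ matrix. Let $L\ge1$ be an integer and $0<\tau\le1$. Suppose that on a set $\Omega$ with $\gamma(\Omega)\ge1-e^{-L}$ there is a measurable function $Z\succeq0$ with*
$$f_w(G)=\langle Z(G),B_w\rangle\le M\qquad(G\in\Omega,\ w\in V).$$
*Let $(w^*,G^*)$ be a random pair in $V\times\mathbb R^N$ such that*
$$\mathbb E\,p(G^*)\le\Gamma\|p\|_{L^2}\tag{4.2}$$
*for every polynomial $p$ of degree at most $7000L^7\tau^{-3}$. Then*
$$\mathbb E\,(T_\tau f_{w^*})(G^*)\ge-8M\sqrt\Gamma\,L\,r^5e^{-L/8}.$$

*Proof.* Part 1: normalization, in the spirit of [7]. Scale so that $M=1$. Restrict all matrices to the span of the ranges of the $B_w$, which can only decrease $r$. Let $\bar B$ maximize the determinant on the convex hull of the $B_w$. First-order optimality gives $\operatorname{tr}(\bar B^{-1}B_w)\le r$.

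Replace $B_w$ by $\bar B^{-1/2}B_w\bar B^{-1/2}$ and $Z$ by $\bar B^{1/2}Z\bar B^{1/2}$. Now $\operatorname{tr}B_w\le r$, and $I$ is a convex combination of the $B_w$, so $\operatorname{tr}Z\le1$ on $\Omega$. Set $Z=0$ outside $\Omega$.

Part 2: a polynomial certificate. Apply Lemma 3, and let $D=\lceil L/\tanh^3(t/2)\rceil$. Since $\tanh(t/2)\ge t/3$, we have $4D\le7000L^7\tau^{-3}$. By Lemma 4 there are polynomial matrices $Y_j$ of degree at most $D$ whose entries are within $e^{-L}$ of those of $T_t\psi_j$ in $L^8$. Put
$$S=\sum_jT_{\tau_j}[Y_jY_j^T].$$
This polynomial matrix has degree at most $2D$ and is positive semidefinite at every point. By Hölder's inequality, each entry of $T_\tau Z-S$ has $L^4$ norm at most
$$6Lre^{-L}+(re^{-L})^{1/4}\le7Lre^{-L/4}.$$

The polynomials $q_w=T_\tau f_w-\langle S,B_w\rangle$ have degree at most $2D$, and
$$q_w=\langle T_\tau Z-S,B_w\rangle+T_\tau(f_w\mathbf 1_{\Omega^c}).$$
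The absolute values of the entries of $B_w$ sum to at most $r^2$, and $\|f_w\mathbf 1_{\Omega^c}\|_{L^4}\le e^{-L/8}$. Therefore
$$\|q_w\|_{L^4}\le\varepsilon:=8Lr^3e^{-L/8}.$$

Part 3: change of distribution. A linear relation among the $B_w$ holds among the $f_w$ on $\Omega$, and hence everywhere. So the $q_w$ span a space of dimension $d\le r^2$. Choose among them a basis $q_{w_1},\dots,q_{w_d}$ of maximal volume. By Cramer's rule, every $q_w$ has coefficients in $[-1,1]$ in this basis. Thus
$$q_w^2\le d\sum_iq_{w_i}^2\qquad\text{everywhere, for every }w.$$
The right side does not involve $w$, so (4.2) gives $\mathbb E\,q_{w^*}(G^*)^2\le d^2\Gamma\varepsilon^2$. Finally, $T_\tau f_w\ge q_w$ everywhere, because $S\succeq0$. ∎

## 5 The Denoising Problem

The plan is to round an approximate Lasso solution $\bar u$ to a much sparser random vector $w$ with nearly the same $\ell_1$ norm. The sorted penalty charges $w$ only its smallest weights. We then alter the matrix so that it nearly annihilates $w-\bar u$. The rounding gives almost all coordinates the same variance, which hides the alteration from low-degree polynomials for every $\delta<1$.

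Set $\kappa=n^{1/8}$.

**Lemma 5.** *Let $\|\bar u\|\le C\sqrt n$. There is a random vector $w^*$ with finite range $V$ such that $v=w^*-\bar u$ has the following properties.*

*(a) Always $\|w^*\|_0\le s$, $\|w^*\|_1\le\|\bar u\|_1+2n/\nu$, and $0<\|v\|^2\le2\kappa n$. Moreover $\mathbb E\,vv^T\preceq2\kappa I$.*

*(b) Let $G$ be an independent standard Gaussian $m\times n$ matrix, and let $G^*=G(I-vv^T/\|v\|^2)$. Then (4.2) holds, with a constant $\Gamma$, for all polynomials of degree at most $n^{3/5}$.*

*Proof.* Part 1: rounding. Fix $\eta\in(0,1)$ with $\delta(1+\eta)<(1-\eta)^2$. Define $w$ with independent coordinates as follows. If $|\bar u_i|>\sqrt\kappa$, put $w_i=\bar u_i$. There are at most $Cn/\kappa$ such indices. For the other indices, put
$$c_i=\max(|\bar u_i|,1/\nu),\qquad a_i=\frac{\kappa+\bar u_i^2}{c_i},\qquad\Pr(w_i=\pm a_i)=\frac{c_i\pm\bar u_i}{2a_i},$$
and let $w_i=0$ with the remaining probability. For these indices,
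$$\mathbb Ew_i=\bar u_i,\quad\operatorname{Var}w_i=\kappa,\quad\mathbb E|w_i|=c_i,\quad\Pr(w_i\ne0)\le c_i^2/\kappa,\quad|w_i-\bar u_i|\le3\kappa\nu .$$
It follows that:

- $\mathbb E\|w\|_0\le Cn/\kappa=o(s)$;
- $\|w\|_1$ has mean at most $\|\bar u\|_1+n/\nu$ and variance at most $2\kappa n$;
- $\|w-\bar u\|^2$ has mean $(1-o(1))\kappa n$ and variance at most $9\kappa^3\nu^2n$.

By the Markov and Chebyshev inequalities, with probability at least $1/2$ the three pointwise bounds in (a) hold together with $\|w-\bar u\|^2\ge(1-\eta)\kappa n$. Let $w^*$ be $w$ conditioned on this event. Conditioning at most doubles the expectation of a nonnegative variable, so (a) follows.

Part 2: the moment formula of [3]. Let $D=\lfloor n^{3/5}\rfloor$, and let $h_\beta$ be the orthonormal Hermite polynomials. By Cauchy–Schwarz, we may take $\Gamma^2=\sum_{|\beta|\le D}(\mathbb Eh_\beta(G^*))^2$.

Write $\hat v=v/\|v\|$, and let $\hat v'$ be an independent copy. Given $v$, the rows $g$ of $G^*$ are independent, and
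$$\sum_\beta\frac{\theta^\beta}{\sqrt{\beta!}}\,\mathbb E[h_\beta(g)\mid v]=\mathbb E\big[e^{\theta^Tg-\|\theta\|^2/2}\mid v\big]=e^{-(\theta^T\hat v)^2/2}.$$
So for one row, the vectors of Hermite means of degree $2j$ under $v$ and $v'$ have inner product $\binom{2j}{j}4^{-j}(\hat v^T\hat v')^{2j}$. Odd degrees contribute nothing. The numbers $\binom{2j}{j}4^{-j}$ have generating function $(1-z)^{-1/2}$, which becomes $(1-z)^{-m/2}$ for $m$ rows. Hence
$$\Gamma^2\le\sum_{j\le D/2}\frac1{j!}\Big(\frac{m+D}2\Big)^j\,\mathbb E(\hat v^T\hat v')^{2j}.\tag{5.1}$$

Part 3: the overlap. Let $X=(w-\bar u)^T(w'-\bar u)/\kappa$ for two independent unconditioned copies. Then
$$\mathbb E(\hat v^T\hat v')^{2j}\le4\,\mathbb EX^{2j}/((1-\eta)n)^{2j}.$$
The variable $X$ is a sum of $n$ independent centered terms, each with variance at most $1$ and magnitude at most $9\kappa\nu^2$. Thus
$$\mathbb Ee^{\theta X}\le e^{(1+\eta)n\theta^2/2}\qquad\text{whenever }9\kappa\nu^2|\theta|\le\eta .$$
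For $1\le j\le D/2$, the value $\theta=\sqrt{2j/((1+\eta)n)}$ is admissible, since $\theta\le n^{-0.2}$ and $\kappa\nu^2=n^{0.145}$. Using $X^{2j}\le(2j/(e\theta))^{2j}e^{\theta|X|}$, we get
$$\mathbb EX^{2j}\le2\big(2j(1+\eta)n/e\big)^j\le2\,j!\,\big(2(1+\eta)n\big)^j .$$
The $j$th term of (5.1) is therefore at most
$$8\left[\frac{(m+D)(1+\eta)}{(1-\eta)^2n}\right]^j.$$
By the choice of $\eta$, the ratio stays bounded away from $1$, so the sum is bounded. ∎

**Theorem 2.** *Let $0<\alpha\le\nu$, $0\le\omega\le1$ and $0\le\Delta\le n$. Let $R\ge0$ satisfy*
$$R(u)\le\omega\|u\|_1+\Delta\qquad\text{whenever }\|u\|_0\le s .$$
*Let $B$ be a lift of size at most $e^\nu$. With probability at least $1-2e^{-\nu}$, every number that $B$ certifies is at most*
$$\mathrm{Las}(\omega)+\Delta+Cn/\nu .$$
*For $R=R_\lambda$, this applies with $\omega=\lambda_s$ and $\Delta=0$.*

*Proof.* Part 1: conditioning on an approximate Lasso solution. Run $\lceil\nu^2\rceil$ steps of iterative soft thresholding on the Lasso, from $0$ and with step size $1/(2\alpha C_1^2)$. Call the result $\bar u$, and put
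$$y_0=\omega\|\bar u\|_1+\alpha\|A\bar u-b\|^2 .$$
Suppose the event of Lemma 2 holds, and let $u^*$ be the minimizer in Lemma 2(c). The objective error after $j$ steps is at most $\alpha C_1^2\|u^*\|^2/j$ [5, Theorem 3.1]. The iteration is also nonexpansive and fixes $u^*$. Hence
$$y_0\le\mathrm{Las}(\omega)+Cn/\nu,\qquad\|\bar u\|\le C\sqrt n .$$

Computing $b$, $\bar u$ and $A\bar u$ takes $O(\nu^2)$ adaptive products with $A$ or $A^T$. Condition on their outcomes. Let $\Pi_2$ project onto the orthogonal complement of the vectors multiplied by $A$, and define $\Pi_1$ likewise for $A^T$. Each product reveals a linear function of $A$ determined by the earlier ones. So, as in [4], the conditional law of $A$ is that of
$$A(G)=A_0+m^{-1/2}\,\Pi_1G\,\Pi_2,\qquad G\sim\gamma ,$$
where $A_0=A-\Pi_1A\Pi_2$ is now known and has rank $O(\nu^2)$. The vectors $b$ and $A(G)\bar u$ do not depend on $G$.

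Fix outcomes with $\|A_0\|\le2C_1$, $\|b\|,\|\bar u\|\le C\sqrt n$ and $y_0\le Cn$. These bounds hold on the event of Lemma 2. Put
$$y=y_0+\Delta+C_2n/\nu ,$$
where the constant $C_2$ will be chosen last. For large $n$ we have $y\le Cn$, and no constant $C$ below depends on $C_2$.

Let $\mathcal G$ be the set of $G$ for which $B$ certifies some number at least $y$ for $(A(G),b)$. This set is semialgebraic, because the functions of $u$ in (3.1) lie in a fixed finite-dimensional space. It suffices to prove $\gamma(\mathcal G)<e^{-\nu}$. Suppose otherwise.

Part 2: certificates for almost all matrices. Take $w^*$, $V$ and $G^*$ from Lemma 5. All $w\in V$ have $\|w\|\le H:=C\sqrt{\kappa n}$, so $V\subset\mathcal U$.

Let $\Omega$ be the set of $G$ with $\|G\|\le3\sqrt n$ that lie at Frobenius distance less than $3\nu$ from $\mathcal G$. By Gaussian concentration, the distance to $\mathcal G$ has mean at most $\sqrt{2\nu}$, and $\gamma(\Omega)\ge1-e^{-L}$ with $L=\lceil\nu^2\rceil$.

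For $G\in\Omega$, choose $G'\in\mathcal G$ within distance $3\nu$. Write $E_G$ and $E_{G'}$ for the two objectives, and let $U=A(G')-A(G)$ and $\theta=1/\nu$. All vectors $a,d$ satisfy $\|a\|^2-(1-\theta)\|a+d\|^2+\|d\|^2/\theta\ge0$. Using this with $a=A(G)w-b$ and $d=Uw$ gives
$$E_G(w)-(1-\theta)y+\frac\alpha\theta\|U\|^2H^2=(1-\theta)\big(E_{G'}(w)-y\big)+\theta R(w)+\frac\alpha\theta\|U\|^2\big(H^2-\|w\|^2\big)+Q(w),$$
where $Q$ is a nonnegative quadratic polynomial. We have $\theta y\le Cn/\nu$ and $\alpha\|U\|^2H^2/\theta\le C\nu^4\kappa\le n/\nu$.

Put $y'=y-Cn/\nu$. For $G\in\Omega$ and $w\in V$, we obtain
$$f_w(G):=E_G(w)-y'=\langle Z(G),B_w\rangle,\qquad Z(G)\succeq0,$$
where
$$B_w=\operatorname{diag}\big(B(w),\ R(w),\ H^2-\|w\|^2,\ (1,w)(1,w)^T\big)\succeq0 .$$
These matrices have size at most $e^{2\nu}$. Choosing the solution $Z(G)$ of least Frobenius norm makes $Z$ semialgebraic, hence measurable. Also $|f_w(G)|\le n^2(1+\|G\|^2/n)$, so $M=n^3$ is admissible in Theorem 1.

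Take $\tau=1/(\kappa\nu^2)$. Then $7000L^7\tau^{-3}=O(n^{0.575})$, which is below $n^{3/5}$. Theorem 1 and Lemma 5(b) give
$$\mathbb E\,(T_\tau f_{w^*})(G^*)\ge-Cn^3L\,e^{10\nu-\nu^2/8}\ge-1 .\tag{5.2}$$

Part 3: the value at the planted point. Let $v=w^*-\bar u$. Since $G^*v=0$,
$$(T_\tau f_{w^*})(G^*)\le R(w^*)+\alpha\|A\bar u-b+z\|^2+2\alpha\tau\|v\|^2-y',$$
where
$$z=A_0v-e^{-\tau}m^{-1/2}\,\Pi_1G^*(I-\Pi_2)v .$$
By Lemma 5(a), $R(w^*)\le\omega\|\bar u\|_1+\Delta+2n/\nu$ and $2\alpha\tau\|v\|^2\le4n/\nu$. The matrices $A_0$ and $I-\Pi_2$ have bounded norm and rank $O(\nu^2)$, so
$$\mathbb E\|z\|^2\le2\,\mathbb E\|A_0v\|^2+2\,\mathbb E\|(I-\Pi_2)v\|^2\le C\kappa\nu^2 .$$
Since $\alpha\|A\bar u-b\|^2\le Cn$, the vector $z$ raises the expected fidelity term by at most $C\sqrt{n\kappa\nu^3}+C\kappa\nu^3\le n/\nu$. Altogether,
$$\mathbb E\,(T_\tau f_{w^*})(G^*)\le y_0+\Delta+7n/\nu-y'\le(C-C_2)\,n/\nu .$$
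For large $C_2$, this contradicts (5.2). ∎

**Remark 1.** By Lemma 2(c), $\mathrm{Las}(\lambda_s)-\mathrm{Las}(\lambda_1)\le C(\lambda_s-\lambda_1)n$. So the bound of Lemma 1 is optimal up to $o(n)$ whenever $\lambda_s-\lambda_1\to0$. This includes the two-level and multi-level weights used in [16], when their cut-off rank is proportional to $n$.

**Remark 2.** For $R=\|\cdot\|_0$, take $\omega=0$ and $\Delta=s$. For $R=\|\cdot\|_p^p$ with fixed $0<p<1$, use $|t|^p\le\omega|t|+\omega^{-p/(1-p)}$ with $\omega=1/\log n$. In both cases Theorem 2 allows only a certified value of $o(n)$.

**Remark 3.** The planted vector has a few large entries. Theorem 2 therefore does not apply when a tight prior bound on $\|u\|_\infty$ or a substantial ridge term is added to the problem.

## 6 The Noise-Free Problem and Its Phase Transition

By the permutation-matrix formula for $R_\lambda$ in [16], problem (1.2) can be written as the polynomial program
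$$
\begin{aligned}
\min_{u,t,P}\ \sum_{i,j}\lambda_jP_{ij}t_i\quad\text{subject to}\quad&Au=b,\qquad t_i\pm u_i\ge0,\qquad n^3-\sum_it_i\ge0,\\
&P_{ij}^2=P_{ij},\qquad\sum_iP_{ij}=\sum_jP_{ij}=1 .
\end{aligned}\tag{6.1}
$$
The loose bound on $\sum_it_i$ is added to make the feasible set compact.

A *degree-$d$ certificate* of $y$ is a polynomial identity
$$\sum_{i,j}\lambda_jP_{ij}t_i-y=\sigma_0+\sum_g\sigma_g\,g+\sum_hp_h\,h .\tag{6.2}$$
Here $g\ge0$ and $h=0$ run over the constraints, the $\sigma$'s are sums of squares, and every term has degree at most $d$. No bound is placed on the coefficients. Let $y_d$ be the supremum of the numbers certified in degree $d$.

The constraints now depend on the data, so Theorem 2 does not apply directly.

**Theorem 3.** *With probability at least $1-3e^{-\nu}$, for all $3\le d\le n^{1/200}$,*
$$\lambda_1\mathrm{BP}\le y_d\le\lambda_s\mathrm{BP}+Cn/\nu .$$

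*Proof.* Part 1: the lower bound. Linear programming duality gives $p$ with $\|A^Tp\|_\infty\le1$ and $p^Tb=\mathrm{BP}$. Modulo the equations of (6.1), and in degree $3$, the objective minus $\lambda_1\mathrm{BP}$ equals
$$\sum_{i,j}(\lambda_j-\lambda_1)P_{ij}^2t_i+\lambda_1\sum_i\big(t_i-(A^Tp)_iu_i\big).$$
Both $t_i$ and $t_i-(A^Tp)_iu_i$ are nonnegative combinations of $t_i\pm u_i$.

Part 2: the upper bound. Since $y_d$ is nondecreasing, take $d=\lfloor n^{1/200}\rfloor$. Work on the event of Lemma 2, and put $\alpha=\nu$ and $\zeta=C_1^2/\nu$. For $w\in\mathcal U$, let $P(w)$ be a permutation matrix with $\sum_{i,j}\lambda_jP_{ij}(w)|w_i|=R_\lambda(w)$. Into (6.2) substitute
$$z=A^+(b-Aw),\qquad u=w+z,\qquad t_i=|w_i|+\frac{\zeta^2+z_i^2}{2\zeta},\qquad P=P(w).$$
All equations of (6.1) then hold, so the terms $p_hh$ vanish. The inequality constraints become
$$t_i\pm u_i=(|w_i|\pm w_i)+\frac{(\zeta\pm z_i)^2}{2\zeta},$$
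$$n^3-\sum_it_i=(n^2-\|w\|_1)+\sqrt n\,(n^2-\|w\|^2)+Q(w).$$
Here $Q$ is a quadratic polynomial. It is nonnegative because $\|z\|^2/\zeta\le C\nu(n+\|w\|^2)$.

Next, with $R=R_\lambda$, the quantity $E(w)+n\zeta/2$ minus the substituted objective equals
$$\sum_{i,j}(1-\lambda_j)P_{ij}^2\,\frac{\zeta^2+z_i^2}{2\zeta}+\Big(\nu\|Aw-b\|^2-\frac{\|z\|^2}{2\zeta}\Big).$$
This is a sum of squares in $(w,P)$, since the last bracket is a nonnegative quadratic polynomial.

Combining these identities gives
$$E(w)-(y-n\zeta/2)=\sum_{\tilde g}\tilde g(w)\,\tilde\sigma_{\tilde g}\big(w,|w|,P(w)\big).$$
Each $\tilde\sigma_{\tilde g}$ is a sum of squares of polynomials of degree at most $d$. The function $\tilde g$ runs over
$$1,\qquad|w_i|\pm w_i,\qquad n^2-\|w\|_1,\qquad n^2-\|w\|^2,$$
all of which are nonnegative on $\mathcal U$.

Let $\mu(w)$ list the monomials of degree at most $d$ in $(w,|w|,P(w))$. The blocks $\tilde g(w)\mu(w)\mu(w)^T$ form a lift that does not depend on the data and has size at most $(2n+3)(n+1)^{2d}\le e^\nu$. It certifies $y-n\zeta/2$. Apply Theorem 2 and the inequality $\mathrm{Las}(\lambda_s)\le\lambda_s\mathrm{BP}$. ∎

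Let $\rho_{\rm DT}(\delta)$ be the Donoho–Tanner curve [10, 1]. Its defining property is the following. A fixed vector $\tilde x$ with $k$ nonzero entries, where $k/m\to\rho$, is the unique minimizer of $\|u\|_1$ subject to $Au=A\tilde x$ with probability tending to $1$ if $\rho<\rho_{\rm DT}(\delta)$, and to $0$ if $\rho>\rho_{\rm DT}(\delta)$.

**Theorem 4.** *Let $\xi=0$ and $k/m\to\rho\in(0,1)$. Let $x$ have $k$ nonzero entries, drawn independently of each other and of $A$ from a fixed law with finite second moment and no atom at $0$. Fix $\omega\in(0,1]$, and let $\lambda_i=\omega$ for $i\le k$ and $\lambda_i=1$ for $i>k$. The following hold with probability tending to $1$.*

*(a) If $\rho<\rho_{\rm DT}(\delta)$, then $y_3=R_\lambda(x)$.*

*(b) If $\rho>\rho_{\rm DT}(\delta)$, then $y_d\le R_\lambda(x)-cn$ for all $d\le n^{1/200}$.*

*(c) If $\omega$ is below a positive constant depending only on $\delta$ and $\rho$, then $x$ is the unique global minimizer of (1.2).*

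*Proof.* With probability tending to $1$ we have $\|x\|\le C\sqrt n$, so the earlier results apply given $x$. Note that $\lambda_s=\lambda_1=\omega$ and $R_\lambda(x)=\omega\|x\|_1$.

Part (a). Here $\mathrm{BP}=\|x\|_1$, so Theorem 3 gives $y_3\ge R_\lambda(x)$. The reverse inequality holds because $x$ is feasible.

Part (b). By Theorem 3, it suffices to show that $\mathrm{BP}\le\|x\|_1-cn$. Let $S$ be the support of $x$. Choose $\rho'\in(\rho_{\rm DT}(\delta),\rho)$ and $S'\subset S$ with $\lfloor\rho'm\rfloor$ elements. The law of $A$ is invariant under signed permutations of its columns. We may therefore take $S\setminus S'$ to be a uniformly random subset of the complement of $S'$, carrying independent random signs.

With probability tending to $1$, basis pursuit fails for $x_{S'}$. Then there is $h\in\ker A$, depending only on $A$ and $x_{S'}$, with
$$\|h\|=\sqrt n,\qquad\sum_{i\in S'}\operatorname{sign}(x_i)h_i+\sum_{i\notin S'}|h_i|\le0 .$$
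Lemma 2(b) with $\tilde x=0$ gives $\sum_{i\notin S'}|h_i|\ge cn$. Given $h$, the sum $\sum_{i\in S\setminus S'}(|h_i|-\operatorname{sign}(x_i)h_i)$ thus has mean at least $2c_1n$ for a constant $c_1>0$, and variance $O(n)$. So, with probability tending to $1$,
$$\sum_{i\in S}\operatorname{sign}(x_i)h_i+\sum_{i\notin S}|h_i|\le-c_1n .$$

For $\theta>0$ it follows that
$$\|x+\theta h\|_1\le\|x\|_1-c_1\theta n+2\sum_{i\in S}(\theta|h_i|-|x_i|)_+ .$$
Choose a constant $a>0$ such that, with probability tending to $1$, at most $c_1^2n/16$ indices in $S$ have $|x_i|<a$. By Cauchy–Schwarz, these indices contribute at most $c_1\theta n/2$ to the last term. The others contribute at most $\theta^2n/(2a)$, since $(t-a)_+\le t^2/(4a)$. Taking $\theta=ac_1/2$ gives $\mathrm{BP}\le\|x\|_1-ac_1^2n/8$.

Part (c). Let $Au=b$. Lemma 2(b) gives $\|u-x\|_1\le C\,\mathrm{tail}_k(u)$. Hence
$$R_\lambda(u)=\omega\|u\|_1+(1-\omega)\,\mathrm{tail}_k(u)\ge R_\lambda(x)+(1-\omega-C\omega)\,\mathrm{tail}_k(u).$$
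If $\omega<1/(1+C)$, the last term is positive unless $u=x$. ∎

**Remark 4.** For Gaussian nonzero entries, the two-step reweighting of [17] recovers $x$ in a range of sparsities above $\rho_{\rm DT}(\delta)$. In that range two linear programs find the signal, while by Theorem 4(b) the hierarchy does not certify it at any degree up to $n^{1/200}$.

## 7 Conclusion

For Gaussian measurements in the proportional regime, and weights with $\lambda_s-\lambda_1\to0$, the semidefinite relaxations studied here improve on the $\ell_1$ bound by only $o(n)$. In the setting of Theorem 4, the Donoho–Tanner curve is the exact limit of certification by the hierarchy (6.2) up to degree $n^{1/200}$. This is so even when the nonconvex problem itself identifies the signal far beyond the curve.

The results are asymptotic, and the exponents have not been optimized. They do not exclude certification by methods other than these relaxations. It remains open to find the smallest rank that can replace $s=\lceil n^{0.9}\rceil$ in Theorem 2.

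## References

1. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3 (2014).
2. T. Amir, R. Basri, B. Nadler. The trimmed lasso: sparse recovery guarantees and practical optimization by the generalized soft-min penalty. *SIAM J. Math. Data Sci.* 3 (2021).
3. A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS* (2020).
4. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57 (2011).
5. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).
6. D. Bertsimas, M. Copenhaver, R. Mazumder. The trimmed lasso: sparsity and robustness. arXiv:1708.04527.
7. J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* 153 (2015).
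8. M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603.
9. Y. Ding, D. Kunisky, A. Wein, A. Bandeira. The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inf. Theory* 67 (2021).
10. D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22 (2009).
11. J. Epperson. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.* 87 (1989).
12. A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178 (2020).
13. M. Ghosh, F. Jeronimo, C. Jones, A. Potechin, G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. *FOCS* (2020).
14. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Rev.* 53 (2011).
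15. S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, D. Steurer. The power of sum-of-squares for detecting hidden structures. *FOCS* (2017).
16. X. Huang, L. Shi, M. Yan. Nonconvex sorted ℓ₁ minimization for sparse approximation. arXiv:1409.8179.
17. M. A. Khajehnejad, W. Xu, A. S. Avestimehr, B. Hassibi. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. arXiv:1111.1396.
18. P. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC* (2017).
19. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11 (2001).
20. J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC* (2015).
21. M. Mendel, A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119 (2014).
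22. A. Potechin, G. Rajendran. Sub-exponential time sum-of-squares lower bounds for principal components analysis. *NeurIPS* (2022).
23. Y. Wang, W. Yin. Sparse signal reconstruction via iterative support detection. *SIAM J. Imaging Sci.* 3 (2010).
24. F. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.* 32 (1979).
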